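# Correcting Fairness Measurements of Rankings after the Proxy Labels Are Deleted

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fairness measurement computed from predicted group labels has to be corrected for the errors of the predictor. For two groups, the known corrections need only the measured value. The labels can therefore be deleted at once, and the correction applied whenever the error rates become available. We ask what must be kept when there are $k\ge3$ groups, and answer this up to constant factors for the normalized discounted difference (rND) of a long ranking. Suppose that the error rates are known to within $\rho$ at measurement time and that the corrected value must have error $\varepsilon$. Besides $\Theta(\log(1/\varepsilon))$ bits, the report needs $\Theta((\rho/\varepsilon)^{1/2})$ bits for three groups, and

$$\Theta\Big(\min\Big\{(\rho/\varepsilon)^{4/5},\ \rho^{1/3}\varepsilon^{-2/3},\ \varepsilon^{-2(k-2)/(3k-5)}\Big\}\Big)$$

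bits for every fixed $k\ge4$. For fixed $\rho$ the exponent stays below $2/3$, whereas that of optimal general-purpose sketches tends to $2$. The result also holds when only one ranking is observed.

**CCS CONCEPTS:** • Information systems → Information retrieval; • Theory of computation → Sketching and sampling.

## 1 INTRODUCTION

**Motivation.** Audits of ranking systems often use inferred demographic labels. Such labels are sensitive, and at least one deployed system deletes all individual estimates after aggregating them [18]. Knowledge of the proxy model's errors comes from a separate validation study, which may be completed or revised after the deletion.

For two groups this causes no difficulty. Under either of two conditional independence assumptions, Ghazimatin et al. [5] express the true value of several ranking metrics through the proxy value, the error rates and the group sizes. One stored number thus serves for every later correction.

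For more groups, they suggest comparing each group with the rest. The resulting numbers are not enough. Consider three groups and three equally weighted cut-offs. At each cut-off, record by how many percentage points each proxy group is over-represented. Suppose that two rankings give

$$(2,-2,0),\ (0,2,-2),\ (-2,0,2)\qquad\text{and}\qquad(2,-1,-1),\ (-1,2,-1),\ (-1,-1,2).$$

The rND of a group is its mean absolute deviation, which is $4/3$ for every group in both rankings. We now learn that, regardless of rank, a quarter of the people labelled 2 belong to group 1, and that all other labels are right. The true rND of group 1 is $4/3$ in the first ranking and $7/6$ in the second. The stored values cannot tell these apart. What should have been stored, and how small can it be?

**Approach.** We split an audit into an encoder, which sees the proxy labels and writes a report, and a decoder, which later sees only the report and the error rates. The report must preserve a sum of absolute values of linear forms. Optimal sketches for arbitrary sums of this kind are known [12, 15, 19]. A ranking has more structure, because the composition of its top $j$ positions changes slowly with $j$. The vectors in the sum therefore lie on a short curve, and we determine exactly how much this saves.

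**Contributions.**

- We determine the optimal report size up to constants, for every fixed number of groups, jointly in the accuracy and the advance knowledge of the error rates (Theorem 3.1).
- For four or more groups, our reports are polynomially smaller than general-purpose sketches. With six groups and fixed $\rho$, the size is $\varepsilon^{-8/13}$ instead of $\varepsilon^{-8/7}$.
- We extend the result to a single observed ranking. In doing so we prove an $n^{-1/2}$ error bound for the empirical rND, whose convergence was left open in [5].

## 2 PROBLEM SETUP AND FAIRNESS METRICS

We use the ranking process of [5] with $k\ge2$ groups. A distribution $Q(S,A,\hat A)$ generates a score $S$ without atoms, a group $A\in[k]$ and a proxy label $\hat A\in[k]$. A ranking consists of $n$ independent draws, sorted by decreasing score.

**Fairness metrics.** For a uniformly chosen individual $i$, let

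$$D_j(a)=\mathbb P(A_i=a\mid\text{rank of }i\le j)-\mathbb P(A=a).$$

Define $\hat D_j$ in the same way from $\hat A$. Both vectors lie in $V=\{v\in\mathbb R^k:\sum_av_a=0\}$. The normalized discounted difference [5, 22] of group $a$ is

$$rND_a=\sum_{j=1}^nw_j\,|D_j(a)|.$$

The attention weights $w_1\ge\dots\ge w_n\ge0$ sum to one. We assume that $w_1+\dots+w_j\le\kappa(j/n)^{3/4}$ for a constant $\kappa$. This covers the usual choice $w_j\propto1/\log_2(j+1)$, whose partial sums are $O((j/n)(1+\log(n/j)))$, and its truncation to a fixed top fraction. Monotonicity gives $w_j\le\kappa n^{-3/4}j^{-1/4}$, and so

$$\sum_jw_j/\sqrt j\le4\kappa/\sqrt n.\tag{1}$$

**Proxy errors.** The *table* of $Q$ is the matrix $J_{ab}=\mathbb P(A=a,\hat A=b)$, with marginals $\beta$ and $\hat\beta$. We fix either of the two assumptions of [5].

- **Assumption I:** $\hat A\perp S\mid A$. Put $C_{ba}=J_{ab}/\beta_a$ and $G=C^{-1}$.
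- **Assumption II:** $A\perp S\mid\hat A$. Put $G_{ab}=J_{ab}/\hat\beta_b$.

The law of total probability gives $\hat D_j=CD_j$ in the first case and $D_j=G\hat D_j$ in the second. In both cases,

$$rND_a=\sum_jw_j\,|\ell_J(\hat D_j)|,\qquad\text{where }\ell_J(v)=(Gv)_a.\tag{2}$$

At measurement time the auditor has a provisional table $J^0$, which is invertible and has positive entries. The true table lies in the set $\mathcal J_\rho$ of tables whose entries are within $\rho$ of those of $J^0$.

**Reports.** A $B$-bit scheme consists of two measurable maps, which may share a random seed. The encoder maps $Q(S,\hat A)$ to a string in $\{0,1\}^B$. The decoder maps this string and $J$ to estimates $rND_a^{rec}$. The scheme has *error $\varepsilon$* if

$$\mathbb E\,(rND_a^{rec}-rND_a)^2\le\varepsilon^2$$

for every group $a$ and every $Q$ that satisfies the assumption and has its table in $\mathcal J_\rho$. Let $B(\varepsilon,\rho)$ be the least $B$ for which such a scheme exists. Section 4 treats an encoder that sees only one sampled ranking.

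Throughout, $d=k-2$. All constants, including those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $k$, $\kappa$ and $J^0$. In particular, they do not depend on $n$, $\varepsilon$ or $\rho$.

## 3 CORRECTING FAIRNESS FROM A STORED REPORT

Define $F_2=0$, $F_3=(\rho/\varepsilon)^{1/2}$ and, for $k\ge4$,

$$F_k(\varepsilon,\rho)=\min\Big\{(\rho/\varepsilon)^{4/5},\ \rho^{1/3}\varepsilon^{-2/3},\ \varepsilon^{-2d/(3d+1)}\Big\}.$$

**Theorem 3.1.** *There are constants $\varepsilon_0,\rho_0\in(0,1)$ such that, under either assumption, for all $0<\varepsilon\le\varepsilon_0$, $0<\rho\le\rho_0$ and $n\ge\varepsilon^{-2}$,*

$$B(\varepsilon,\rho)\asymp\log(1/\varepsilon)+F_k(\varepsilon,\rho).$$

*The upper bound holds for every $n$. The lower bound holds even if the marginals of $J$ are known in advance and only one group is to be assessed.*

Reports for different groups can be concatenated, so we fix the group $a$. Since $G$ maps $V$ onto $V$, the form $\ell_{J^0}$ is nonzero on $V$. Choose linear coordinates $(x,y)=(x,y_1,\dots,y_d)$ on $V$ with $x=\ell_{J^0}$ and $|y_i(v)|\le\|v\|_\infty$. The following lemma describes the forms that the decoder may have to evaluate. It is proved in Appendix B.

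**Lemma 3.2.** *There are positive constants $c_1\le1\le K_1$ such that the following hold for $\rho\le\rho_0$.*

1. *For each $J\in\mathcal J_\rho$, we have $\ell_J=\lambda\,(x+K_1\rho\langle\xi,y\rangle)$ with $0<\lambda\le2$ and $\|\xi\|_1\le1$.*
2. *There is a continuous family $J_\xi\in\mathcal J_\rho$, $\xi\in[-1,1]^d$, with the marginals of $J^0$, such that $\ell_{J_\xi}=x+c_1\rho\langle\xi,y\rangle$.*

### 3.1 Limits of Later Correction

We first note that a ranking process can trace any sufficiently slow curve. The proof is also in Appendix B.

**Lemma 3.3.** *There is a constant $\eta>0$ with the following property. Let $\Gamma:[0,1]\to V$ be $\eta$-Lipschitz in $\|\cdot\|_\infty$, with $\Gamma(1)=0$. Then there is one distribution $Q_\Gamma(S,\hat A)$ that, for every $J\in\mathcal J_{\rho_0}$ with the marginals of $J^0$, extends to a process with table $J$ satisfying the assumption. For this process,*

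$$|rND_a-\Phi_\Gamma(J)|\lesssim n^{-1/2},\qquad\text{where }\Phi_\Gamma(J)=\int_0^1|\ell_J(\Gamma(\tau))|\,d\tau.$$

We will send a curve through a lattice and hide one bit in the way it pauses at each site.

*Proof of the lower bound in Theorem 3.1.*

**Step 1: Counting reports.** Let $\mathcal F$ be a finite family of curves as in Lemma 3.3. Fix a probability distribution on tables in $\mathcal J_\rho$ with the marginals of $J^0$, and let $\|\cdot\|$ be its $L^2$ norm. Regard the decoder's output on the report for $Q_\Gamma$ as a function of $J$. Since $n^{-1/2}\le\varepsilon$, its expected squared distance from $\Phi_\Gamma$ is at most $(K_2\varepsilon)^2$ for a constant $K_2$.

For some seed, the same bound holds on average over $\mathcal F$. With that seed, at least three quarters of the curves are decoded to within $2K_2\varepsilon$. If the functions $\Phi_\Gamma$ are pairwise more than $4K_2\varepsilon$ apart, these curves have different reports. Hence

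$$2^B\ge\tfrac34|\mathcal F|.\tag{3}$$

First take $J=J^0$ and $\Gamma(\tau)=t(1-\tau)v_0$, where $t\in[0,1]$, $\|v_0\|_\infty=\eta$ and $x(v_0)\ne0$. The values $\Phi_\Gamma(J^0)$ fill an interval of constant length, so (3) gives $B\gtrsim\log(1/\varepsilon)$. It remains to prove $B+1\gtrsim F_k$ for $d\ge1$.

**Step 2: The curves.** Let $H\ge T\ge1$ be integers. The sites are the pairs $(t,v)\in[H]\times[T]^{d-1}$. They form $M=T^{d-1}$ columns, and there are $N=HM$ sites. Put

$$r=c_1\rho,\qquad\delta=1/\max\{H,M,rN\}.$$

For real $t$, let $Z(t,v)\in V$ be the point with coordinates

$$x=r\delta t,\qquad y_1=-(d+1)H\delta,\qquad(y_2,\dots,y_d)=\delta v.$$

Order the columns so that consecutive ones are lattice neighbours. Fix a route that starts at $0$, runs alternately up and down the segments $\{Z(t,v):0\le t\le H+1\}$, and returns to $0$. Its length is $O(\delta H+r\delta N+\delta M)=O(1)$.

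For $\sigma\in\{0,1\}^N$, follow this route at a fixed speed, so that travel takes total time $1/2$. Spend the remaining time in pauses:

- If $\sigma_{t,v}=0$, pause at $Z(t,v)$ for time $1/(2N)$.
- If $\sigma_{t,v}=1$, pause at each of $Z(t-\frac12,v)$ and $Z(t+\frac12,v)$ for time $1/(4N)$.

The resulting curve is $O(1)$-Lipschitz. Multiplying it by a small constant $c_2$ gives a curve $\Gamma_\sigma$ to which Lemma 3.3 applies.

**Step 3: Separation.** Let $J=J_\xi$ with $\xi$ uniform on $[-1,1]^d$. Write $s=(d+1)H\xi_1$ and $\theta=(\xi_2,\dots,\xi_d)$. Then

$$\ell_J(Z(t,v))=r\delta\,(t+\langle\theta,v\rangle-s).$$

Travel contributes equally for all $\sigma$. With $\Delta=\sigma-\sigma'$, we therefore have

$$\Phi_{\Gamma_\sigma}-\Phi_{\Gamma_{\sigma'}}=\frac{c_2r\delta}{2N}\,\Psi,\qquad\Psi(s,\theta)=\sum_{t,v}\Delta_{t,v}\,\Lambda(t+\langle\theta,v\rangle-s),$$

where $\Lambda(u)=\frac12|u+\frac12|+\frac12|u-\frac12|-|u|=(\frac12-|u|)_+$. The Fourier transform of $\Lambda$ is $4\sin^2(\omega/4)/\omega^2$, which is bounded away from zero on $[\pi,3\pi]$. Plancherel's theorem in $s$ gives

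$$\begin{aligned}\int_{[-1,1]^{d-1}}\!\int_{\mathbb R}\Psi^2\,ds\,d\theta
&\gtrsim\int_\pi^{3\pi}\!\!\int_{[-1,1]^{d-1}}\Big|\sum_{t,v}\Delta_{t,v}\,e^{-\mathrm i\omega(t+\langle\theta,v\rangle)}\Big|^2d\theta\,d\omega\\
&\gtrsim\int_\pi^{3\pi}\sum_v\Big|\sum_t\Delta_{t,v}\,e^{-\mathrm i\omega t}\Big|^2d\omega=2\pi\sum_{t,v}\Delta_{t,v}^2.\end{aligned}$$

The second line uses Parseval's identity and the fact that $\omega\theta$ covers $[-\pi,\pi]^{d-1}$. For $d=1$ there is no integral over $\theta$. Because $T\le H$, the function $\Psi$ vanishes for $|s|>(d+1)H$. Thus $\|\Psi\|^2\gtrsim\sum\Delta_{t,v}^2/H$.

By the Gilbert–Varshamov bound, there are at least $e^{N/8}$ strings $\sigma$ at pairwise Hamming distance at least $N/4$. Any two of them satisfy

$$\|\Phi_{\Gamma_\sigma}-\Phi_{\Gamma_{\sigma'}}\|\gtrsim\rho\,\delta\sqrt M/N.\tag{4}$$

**Step 4: The shape of the lattice.** Let $N_*\ge1$. For $d=1$, take $T=1$ and $H=\lceil N_*\rceil$. The right side of (4) is then of order $\rho N_*^{-2}$.

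For $d\ge2$, put

$$X=\max\{\sqrt{N_*},\rho N_*\},\qquad M_*=\min\{X,N_*^{1-1/d}\},$$

and take $T=\lfloor M_*^{1/(d-1)}\rfloor$ and $H=\lceil N_*/M_*\rceil$. Then $T\le N_*^{1/d}\le H$, $M\asymp M_*$ and $N\asymp N_*$. Also $M_*\ge\sqrt{N_*}$, so $H\le2X$ and $\delta\gtrsim1/X$. The right side of (4) is therefore at least of order

$$\frac{\rho\sqrt{M_*}}{XN_*}=\begin{cases}\rho\,N_*^{-5/4}&\text{if }N_*\le\rho^{-2},\\ \rho^{1/2}N_*^{-3/2}&\text{if }\rho^{-2}\le N_*\le\rho^{-d},\\ N_*^{-3/2-1/(2d)}&\text{if }N_*\ge\rho^{-d}.\end{cases}$$

Choose $N_*=cF_k$ for a small constant $c$. If $N_*<1$, there is nothing to prove. Otherwise the relevant expression is at least $\varepsilon/c$ in every case, including $d=1$. For small enough $c$ we may apply (3), which gives $B+1\gtrsim N\asymp F_k$. □

### 3.2 Reports of Optimal Size

Let $d\ge1$. For $z=(x,y)\in[-1,1]^{1+d}$ and $\|\xi\|_1\le1$, put $f_\xi(z)=|x+\langle\xi,y\rangle|$. A *path measure* is a probability measure $\mu$ on this cube that is supported on a finite sequence of points $(x_i,y^{(i)})$ with

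$$\sum_i\|y^{(i+1)}-y^{(i)}\|_\infty\le1,\qquad\sum_i|x_{i+1}-x_i|\lesssim1/\rho.$$

Write $h_\mu(\xi)=\int f_\xi\,d\mu$.

**Proposition 3.4.** *For every $\varepsilon>0$, a path measure can be encoded in $O(F_k(\varepsilon,\rho))$ bits so that $h_\mu(\xi)$ is recovered with root mean square error at most $\varepsilon/\rho$ at every $\xi$.*

We first deduce the theorem from this proposition.

*Proof of the upper bound in Theorem 3.1.* For $k=2$, Lemma 3.2 shows that it suffices to store $\sum_jw_j|x(\hat D_j)|$ to accuracy $\varepsilon/2$.

Let $k\ge3$. The vector $\hat D_j+\hat\beta$ is the average of the label distributions at the first $j$ positions. Consequently,

$$\|\hat D_j\|_\infty\le1,\qquad\|\hat D_{j+1}-\hat D_j\|_\infty\le1/(j+1).\tag{5}$$

Put $r=K_1\rho$. Let $z_j$ be the point $(x(\hat D_j)/r,\ y(\hat D_j))$ with its first coordinate clipped to $[-1,1]$. Since $|\langle\xi,y(\hat D_j)\rangle|\le1$, equation (2) and Lemma 3.2 give

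$$rND_a=\lambda\sum_jw_j\big(|x(\hat D_j)|-r\big)_++\lambda r\sum_jw_jf_\xi(z_j).$$

The decoder computes $\lambda$ and $\xi$ from $J$. The first sum does not depend on $J$, and we store it to accuracy $\varepsilon/4$ in $O(\log(1/\varepsilon))$ bits.

Split the second sum into blocks $n2^{-b-1}<j\le n2^{-b}$, for $b\ge0$. Block $b$ has known total weight at most $\kappa2^{-3b/4}$. By (5), the sequence $\hat D_j$ has length at most one within a block. Thus each block of positive weight, once normalized, defines a path measure on its points $z_j$.

Encode block $b$ by Proposition 3.4 with $\varepsilon_b=c\,\varepsilon\,2^{b/2}$. By Minkowski's inequality, the blocks contribute error at most $2K_1\kappa\sum_b2^{-3b/4}\varepsilon_b$. This is at most $\varepsilon/2$ for a small constant $c$. Every exponent of $1/\varepsilon$ in $F_k$ lies in $[1/2,4/5]$, so the number of bits is of order at most

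$$\sum_bF_k(\varepsilon_b,\rho)\lesssim F_k(\varepsilon,\rho)\sum_b2^{-b/4}\lesssim F_k(\varepsilon,\rho).\qquad\square$$

**A multiscale expansion.** To prove the proposition, we expand $h_\mu$ over the grids $2^{-l}\mathbb Z^{1+d}\cap[-1,1]^{1+d}$, $l\ge0$. For a point $p$ of grid $l$, let $\phi_{l,p}(z)=\prod_i(1-2^l|z_i-p_i|)_+$. Let $I_lf=\sum_pf(p)\phi_{l,p}$ be multilinear interpolation, with $I_{-1}=0$. Define

$$\mu_l(p)=\int\phi_{l,p}\,d\mu,\qquad g_{l,p}(\xi)=2^l\,(f_\xi-I_{l-1}f_\xi)(p).$$

Each $\mu_l$ is a probability measure. Its support $P_l$ consists of the grid points at distance less than $2^{-l}$ from the support of $\mu$. All distances here are in $\|\cdot\|_\infty$. Since $I_lI_{l-1}=I_{l-1}$ and $I_lf_\xi\to f_\xi$ uniformly, telescoping gives

$$h_\mu(\xi)=\sum_{l\ge0}2^{-l}h_l(\xi),\qquad h_l(\xi)=\sum_{p\in P_l}\mu_l(p)\,g_{l,p}(\xi).\tag{6}$$

For $l\ge1$, the value $I_{l-1}f_\xi(p)$ averages $f_\xi$ over at most $2^{d+1}$ points within $2^{-l}$ of $p$, whose mean is $p$. The function $f_\xi$ is 2-Lipschitz, and it is linear on each side of its zero set. Hence

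$$|g_{l,p}(\xi)|\le2,\qquad g_{l,p}(\xi)=0\ \text{ if }f_\xi(p)>2^{1-l}.\tag{7}$$

Both statements also hold for $l=0$.

The $y$-parts of the points in $P_l$ lie near a path of length one, so they take $O(2^l)$ values. The whole path has length $O(1/\rho)$. Moreover, for a given $y$-part, at most five grid values of $x$ satisfy $f_\xi\le2^{1-l}$. We conclude that

$$|P_l|\lesssim\min\{4^l,2^l/\rho\},\qquad\#\{p\in P_l:g_{l,p}(\xi)\ne0\}\lesssim2^l\ \text{ for each }\xi.\tag{8}$$

We approximate each level of (6) by a sample. Put $\alpha=\frac12+\frac1{2d}$.

**Lemma 3.5.** *Let $d\ge2$, $l\ge0$ and $s\ge1$ be integers. There are two ways to choose a multiset $Y$ of at most $s$ points of $P_l$ so that $\frac1s\sum_{p\in Y}g_{l,p}$ approximates $h_l$:*

- *(a) randomly, with root mean square error $O(2^{l/2}/s)$ at each $\xi$;*
- *(b) deterministically, with error $O(s^{-\alpha})$ uniformly in $\xi$.*

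The proof is in Appendix C.

*Proof of Proposition 3.4.* Since $0\le h_\mu\le2$, no bits are needed if $\varepsilon\ge2\rho$. Assume $\varepsilon<2\rho$, so that $F_k\gtrsim1$.

For $d=1$, the function $h_\mu$ is convex, 1-Lipschitz and bounded by 2 on $[-1,1]$. By Bronshtein's theorem [2], this class has a uniform $\tau$-net of size $\exp(O(\tau^{-1/2}))$. Take $\tau=\varepsilon/\rho$.

Let $d\ge2$. Suppose that an integer $L\ge0$ and a number $N\ge1$ satisfy

$$|P_l|\lesssim N2^{l-L}\quad\text{for all }l\le L.\tag{9}$$

Put $t_l=N8^{L-l}$ for $l\le L$ and $t_l=N2^{-(l-L)/4}$ for $l>L$. The report consists of the sets $P_0,\dots,P_L$ and, for each level with $t_l\ge1$, a multiset from Lemma 3.5 with $s=\lfloor t_l\rfloor$. The decoder substitutes these samples into (6) and omits the other levels.

**Size.** For $l'\le l$, every point of $P_l$ is within $2^{1-l'}$ of $P_{l'}$. Given $P_{l-1}$, the set $P_l$ is thus a subset of a known set of size $O(|P_{l-1}|)$. By (9), there are $2^{O(N)}$ possibilities for $P_0,\dots,P_L$.

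Given these sets, the sample at level $l$ comes from a known set. That set has size $O(N2^{l-L})$ for $l\le L$, and size $O(N2^{(d+1)(l-L)})$ for $l>L$. A set of size $m$ has $\binom{m+s}{s}$ multisets of size at most $s$, and

$$\log\binom{m+s}{s}\le\min\big\{m\log(e+es/m),\ s\log(e+em/s)\big\}.$$

Use the first bound for $l=L-i$ and the second for $l=L+i$. The logarithm of the number of possible reports is of order at most

$$N+N\sum_{i\ge0}(1+i)2^{-i}+N\sum_{i\ge1}i\,2^{-i/4}\lesssim N.$$

Indexing the possible reports therefore takes $O(N)$ bits.

**Error.** The error in $h_l$ is $O(2^{l/2}/t_l)$ with method (a) and $O(t_l^{-\alpha})$ with method (b). These bounds also cover the omitted levels, where $t_l<1$ and $|h_l|\le2$. Since $1/2<\alpha\le3/4$, the total errors are of order at most

$$\text{(a)}\ \ \sum_l2^{-l/2}/t_l\lesssim2^{-L/2}/N,\qquad\qquad\text{(b)}\ \ \sum_l2^{-l}t_l^{-\alpha}\lesssim2^{-L}N^{-\alpha}.$$

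**Parameters.** By (8), condition (9) holds both for $N=4^L$ and for $N=2^L/\rho$. This gives three schemes.

| $N$ | Method | Error | Order of $N$ needed for error $\varepsilon/\rho$ |
|---|---|---|---|
| $4^L$ | (a) | $O(N^{-5/4})$ | $(\rho/\varepsilon)^{4/5}$ |
| $2^L/\rho$ | (a) | $O(\rho^{-1/2}N^{-3/2})$ | $\rho^{1/3}\varepsilon^{-2/3}$ |
| $2^L/\rho$ | (b) | $O(\rho^{-1}N^{-1-\alpha})$ | $\varepsilon^{-2d/(3d+1)}$ |

If $\varepsilon\ge\rho^{7/2}$, the first entry of the last column is the smallest, and it is $\gtrsim1$. Otherwise all three entries are at least $1/\rho$. In either case, a suitable integer $L\ge0$ attains the smallest entry up to a constant factor. □

## 4 CONSEQUENCES AND INSIGHTS

**A single ranking suffices.** In an observed ranking, let $\tilde D_j$ be the vector of proxy shares in the top $j$ minus the vector of proxy shares among all $n$ individuals. Appendix A shows that $\mathbb E\|\tilde D_j-\hat D_j\|_\infty^2\lesssim1/j$. By (1), (2) and Minkowski's inequality,

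$$\mathbb E\Big(\sum_jw_j|\ell_J(\tilde D_j)|-rND_a\Big)^2\lesssim\frac1n.\tag{10}$$

The same argument, applied to true labels, proves the convergence of the empirical rND discussed in [5, Section 2].

The vectors $\tilde D_j$ satisfy (5), which is the only property that our encoder uses. Conversely, an encoder that knows $Q(S,\hat A)$ can sample a ranking with its seed, so the lower bound still applies. This proves the following.

**Corollary 4.1.** *There is a constant $K$ such that, for $K/\sqrt n\le\varepsilon\le\varepsilon_0$, Theorem 3.1 also holds for encoders that see only the proxy labels of one ranking. In particular, for $k\ge3$ and fixed $\rho$, achieving error $K/\sqrt n$ takes $\Theta(n^{(k-2)/(3k-5)})$ bits.*

This exponent is below $1/3$ for every $k$.

**Rough knowledge of the proxy saves only a constant factor.** For $k\ge4$, the three terms of $F_k$ apply in the ranges

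$$\rho\le\varepsilon^{2/7},\qquad\varepsilon^{2/7}\le\rho\le\varepsilon^{2/(3k-5)},\qquad\rho\ge\varepsilon^{2/(3k-5)}.$$

A preliminary validation study therefore reduces the order of the report size only when its precision is better than $\varepsilon^{2/(3k-5)}$. Beyond that point, the exponents no longer depend on the number of groups.

The restriction $\rho\le\rho_0$ is inessential. Any compact set of positive invertible tables is covered by finitely many small neighbourhoods. Concatenating their reports gives size $O(\varepsilon^{-2(k-2)/(3k-5)})$ for $k\ge3$, with a constant depending on the set. With Bronshtein's net or method (b), this report is deterministic and accurate for all these tables simultaneously.

**Comparison with general sketches.** Applied to (2), the optimal results for arbitrary vectors [12, 15, 19] give the exponent $2(k-2)/(k+1)$. Recording the curve $\hat D_j$ block by block at resolution $\varepsilon_b$ gives the exponent $1$. Both are suboptimal for every $k\ge4$.

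*Table 1: Exponent of $1/\varepsilon$ in the report size, for fixed $\rho$.*

| Number of groups | 3 | 4 | 5 | 6 | Limit |
|---|---|---|---|---|---|
| General sketch | 1/2 | 4/5 | 1 | 8/7 | 2 |
| Optimal report | 1/2 | 4/7 | 3/5 | 8/13 | 2/3 |

**The choice of metric matters.** The other two metrics of [5] need only $O(\log(1/\varepsilon))$ bits for every $k$. The vector of group exposures is $G$ times its proxy version. The matrix $\Pi_{ab}=\mathbb P(S_1>S_2,A_1=a,A_2=b)$, which determines pairwise demographic parity, equals $G\hat\Pi G^\top$. The matrix $\sum_jw_jD_jD_j^\top$ transforms in the same way, so a squared difference, as considered in [9], is equally cheap. The polynomial cost of rND comes from its absolute values.

## 5 RELATED WORK

**Fairness measurement with proxies.** The bias and identifiability of proxy-based audits are studied in [4, 8]. Scalar corrections for binary attributes appear in [10] for classification and in [5] for ranking. Confusion matrices for multi-valued attributes are used in [3, 21], and we do not claim identity (2) as new. Other work estimates ranking fairness by quantification [7] or from sampled labels [9], or constructs fair rankings from noisy attributes [17]. To our knowledge, the size of a report that permits later correction has not been studied.

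**Sketches and zonoids.** Functions of the form $u\mapsto\sum_jw_j|\langle u,z_j\rangle|$ are support functions of zonotopes. In dimension $d+1$, the optimal error of an $N$-term approximation has order $N^{-1/2-3/(2d)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [1], and the upper bound to Matoušek [15] and Siegel [19]. Li, Lin and Woodruff [12], the closest work technically, prove the corresponding lower bound for arbitrary data structures. Li [11] obtains sharp approximation bounds for other powers. These results concern unrestricted point sets.

**Origins of the techniques.** Step 3 of our lower bound is a flat analogue of the spherical harmonic arguments in [1, 12]. Dividing a budget among interpolation levels is an established way to bound metric entropy, used for ridge functions by Siegel and Xu [20]. Lemma 3.5(b) adapts Matoušek's discrepancy argument [14] to real-valued functions; similar adaptations appear in [11, 19]. Our additions are the use of the path structure in (8), the lattice curves that match it, and the resulting three regimes.

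## 6 CONCLUSIONS AND FUTURE WORK

We determined how much a proxy-based audit must retain for rND to remain correctable. One number suffices for two groups. From three groups on, the report grows polynomially in the required precision, and Theorem 3.1 gives its order at every level of advance knowledge.

Our results are theoretical, and we have not optimized the constants, which grow quickly with $k$. Their dependence on $k$ is open. In the first two regimes our reports are randomized, and we do not know whether deterministic reports can match them. It would also be useful to combine small reports with a formal privacy guarantee.

## REFERENCES

[1] J. Bourgain, J. Lindenstrauss, and V. Milman. 1989. Approximation of zonoids by zonotopes. *Acta Mathematica* 162.

[2] E. M. Bronshtein. 1976. ε-entropy of convex sets and functions. *Siberian Mathematical Journal* 17.

[3] L. E. Celis, L. Huang, V. Keswani, and N. K. Vishnoi. 2021. Fair classification with noisy protected attributes: A framework with provable guarantees. In *ICML*.

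[4] J. Chen, N. Kallus, X. Mao, G. Svacha, and M. Udell. 2019. Fairness under unawareness: Assessing disparity when protected class is unobserved. In *Conference on Fairness, Accountability, and Transparency*.

[5] A. Ghazimatin, M. Kleindessner, C. Russell, Z. Abedjan, and J. Golebiowski. 2022. Measuring fairness of rankings under noisy sensitive information. In *FAccT*.

[6] D. Haussler. 1995. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A* 69.

[7] T. Jaenich et al. 2025. Quantifying query fairness under unawareness. arXiv:2506.04140.

[8] N. Kallus, X. Mao, and A. Zhou. 2021. Assessing algorithmic fairness with unobserved protected class using data combination. *Management Science*.

[9] Ö. Kırnap, F. Diaz, A. Biega, M. Ekstrand, B. Carterette, and E. Yilmaz. 2021. Estimation of fair ranking metrics with incomplete judgments. In *The Web Conference*.

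[10] A. Lamy, Z. Zhong, A. K. Menon, and N. Verma. 2019. Noise-tolerant fair classification. In *NeurIPS*.

[11] Y. Li. 2026. Optimal embeddings of constant-dimensional subspaces of $L^p$ into $\ell_p^N$. arXiv:2607.11747.

[12] Y. Li, H. Lin, and D. P. Woodruff. 2023. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. In *SODA*. arXiv:2211.07132.

[13] S. Lovett and R. Meka. 2015. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44.

[14] J. Matoušek. 1995. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry* 13.

[15] J. Matoušek. 1996. Improved upper bounds for approximation by zonotopes. *Acta Mathematica* 177.

[16] J. Matoušek. 1999. *Geometric Discrepancy*. Springer.

[17] A. Mehrotra and N. K. Vishnoi. 2022. Fair ranking with noisy protected attributes. In *NeurIPS*.

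[18] O. A. Osoba, Y. He, S. Badrinarayanan, V. Mithal, S. Jain, and N. S. Pillai. 2026. Productionized fairness measurement under privacy constraints. arXiv:2606.27558.

[19] J. W. Siegel. 2023. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[20] J. W. Siegel and J. Xu. 2021. Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. arXiv:2101.12365.

[21] X. Xin, G. Hooker, and F. Huang. 2026. How proxy race distorts regression-based fairness audits. arXiv:2603.17106.

[22] K. Yang and J. Stoyanovich. 2017. Measuring fairness in ranked outputs. In *SSDBM*.

## APPENDIX

### A Convergence of the empirical shares

Let $U$ be one minus the distribution function of $S$, evaluated at $S$. Then $U$ is uniform on $[0,1]$, and the ranking sorts by increasing $U$. Write $U_{(j)}$ for the order statistics, with $U_{(n+1)}=1$. For $j<n$, the variable $U_{(j+1)}$ has distribution $\mathrm{Beta}(j+1,n-j)$. Its variance is at most $(j+1)/n^2$, and its mean is within $1/n$ of $j/n$. Thus, for all $j\le n$,

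$$\mathbb E\Big(\frac{U_{(j+1)}-j/n}{j/n}\Big)^2\le\frac{j+2}{j^2}\le\frac3j.\tag{11}$$

Let $e(t)=\mathbb P(\hat A=\cdot\mid U\le t)$. Given $U_{(j+1)}=t$, the unordered top $j$ individuals are independent draws conditioned on $U\le t$. Hence

$$\hat D_j=\mathbb E\,e(U_{(j+1)})-\hat\beta.\tag{12}$$

For $t<t'$, the vector $e(t')$ is a mixture that gives weight $t/t'$ to $e(t)$. Therefore $\|e(t)-e(t')\|_\infty\le|t-t'|/\max\{t,t'\}$ for all $t,t'>0$. By (11) and the law of total variance, each proxy share in the top $j$ has variance at most $1/(4j)+3/j$. The overall share has variance at most $1/(4n)$. Since $\mathbb E\tilde D_j=\hat D_j$, we obtain $\mathbb E\|\tilde D_j-\hat D_j\|_\infty^2\lesssim1/j$. □

### B Proofs of Lemmas 3.2 and 3.3

Choose $\rho_0$ so small that all tables in $\mathcal J_{\rho_0}$ are positive and invertible. On this compact set, $G$ is a smooth function of $J$. Below, $\beta$ and $\hat\beta$ are the marginals of $J^0$, and $G^0$ is its matrix $G$.

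*Proof of Lemma 3.2.* The coefficient $\lambda$ of $x$ in $\ell_J$ is $1+O(\rho)$, and the other coefficients are $O(\rho)$. Decreasing $\rho_0$ so that $\lambda\in[1/2,2]$ proves part 1.

For part 2, extend $y$ linearly to $\mathbb R^k=V\oplus\mathbb R\hat\beta$ by $y(\hat\beta)=0$. Choose $u\in V$ with $u_a=1$, and define

$$G_\xi v=G^0v+c_1\rho\,\langle\xi,y(v)\rangle\,u.$$

The columns of $G_\xi$ sum to one, and $G_\xi\hat\beta=\beta$. For small $c_1$, the matrix $G_\xi$ is invertible. Put $J_\xi=\operatorname{diag}(\beta)(G_\xi^{-1})^\top$ under Assumption I and $J_\xi=G_\xi\operatorname{diag}(\hat\beta)$ under Assumption II. This matrix has marginals $\beta$ and $\hat\beta$, and it is within $O(c_1\rho)$ of $J^0$. For small $c_1$ it is therefore a table in $\mathcal J_\rho$, and $\ell_{J_\xi}$ has the required form. □

*Proof of Lemma 3.3.* Let $W$ be the piecewise linear function with $W(0)=0$ and $W(j/n)=w_1+\dots+w_j$. It is concave and nondecreasing, with $W(1)=1$. Hence $tW'(t)\le1$ almost everywhere, and

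$$|W(t')-W(t)|\le|t'-t|/t\qquad(t>0).\tag{13}$$

Define $\psi(t)=\frac{d}{dt}\big[t\,\Gamma(W(t))\big]\in V$. Then $\|\psi\|_\infty\le2\eta$ almost everywhere, and $\int_0^1\psi=\Gamma(1)=0$. Choose $\eta$ so small that $\hat\beta+\psi$ and $\beta+G\psi$ are probability vectors for all $J\in\mathcal J_{\rho_0}$. Define $Q_\Gamma$ by taking $U$ uniform, $S=-U$ and

$$\mathbb P(\hat A=\cdot\mid U=t)=\hat\beta+\psi(t).$$

Let $J$ have the marginals of $J^0$. Under Assumption II, draw $A$ from column $\hat A$ of $G$. Under Assumption I, draw $A$ from $\beta+G\psi(U)$ and then draw $\hat A$ from column $A$ of $C$. In each case the process satisfies the assumption, has table $J$ and has marginal $Q_\Gamma$.

For this process, $e(t)=\hat\beta+\Gamma(W(t))$. Let $\tau$ lie in $[W((j-1)/n),W(j/n)]$, an interval of length $w_j\le1/j$. By (11)–(13),

$$\|\hat D_j-\Gamma(\tau)\|_\infty\le\eta\big(\sqrt{3/j}+1/j\big)\le3\eta/\sqrt j.$$

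Integrate over this interval and sum over $j$. The claim follows from (1) and (2). □

### C Proof of Lemma 3.5

*Proof of (a).* Divide $[0,1]$ into consecutive intervals of lengths $\mu_l(p)$, for $p\in P_l$. Independently draw one uniform point from each stratum $[(i-1)/s,i/s]$, and record the $p$ whose interval contains it. The resulting estimate is unbiased.

Fix $\xi$. The value $g_{l,p}(\xi)$ produced by a stratum is almost surely constant, unless the interior of the stratum contains an endpoint of an interval with $g_{l,p}(\xi)\ne0$. By (8), there are $O(2^l)$ such strata. By (7), each contributes variance at most $4/s^2$. □

For (b) we use two published results.

**Packing lemma** ([6]; in this form, [16, Lemma 5.14]). *Let $d>1$. Suppose that a set system on a finite set $\Omega$ has at most $Kq^d$ distinct traces on every $q$-point subset, for all $q\ge1$. For $0<\delta\le1$, a subfamily whose pairwise symmetric differences exceed $\delta|\Omega|$ has at most $K'\delta^{-d}$ members, where $K'$ depends only on $K$ and $d$.*

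**Partial colouring theorem** ([13], with the tolerance sent to zero by compactness). *Let $\chi^0\in[-1,1]^m$. Suppose that finitely many vectors $v\in\mathbb R^m$ have thresholds $\gamma_v\ge0$ with $\sum_ve^{-\gamma_v^2/16}\le m/16$. Then some $\chi\in[-1,1]^m$ has at least $m/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle\chi-\chi^0,v\rangle|\le\gamma_v\|v\|_2$ for all these $v$.*

*Proof of (b).* Let $g_1,\dots,g_m$ be any list of functions $g_{l,p}$, with repetitions allowed, and put $g(\xi)=(g_i(\xi))_{i\le m}$.

**Nets.** Fix $0<\delta\le1$. Let $\Omega$ be the product of $[m]$ with an equally spaced grid on $[-2,2]$ of spacing at most $\delta/4$. Consider the sets

$$E_\xi=\{(i,t)\in\Omega:t<g_i(\xi)\}.$$

Each $g_i$ is a linear combination of $O(1)$ absolute values of affine functions of $\xi$. Membership of a given point in $E_\xi$ is thus determined by the signs of $O(1)$ affine functions. Since $O(q)$ affine functions on $\mathbb R^d$ have $O(q^d)$ sign patterns, the packing lemma applies.

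If $\|g(\xi)-g(\xi')\|_1>\delta m$, then $|E_\xi\triangle E_{\xi'}|>\delta|\Omega|/8$. A maximal separated subset of $\{g(\xi)\}$ is therefore an $\ell_1$-net of radius $\delta m$ with at most $K_3\delta^{-d}$ members, for a constant $K_3$.

**Colouring.** Suppose $m\ge32K_3$. Put $\delta_j=(32K_3/m)^{1/d}2^{-j}$, and take nets $\mathcal N_j$ of radius $\delta_jm$, from $j=0$ up to the first $j$ with $\delta_jm\le1$. Then $|\mathcal N_j|\le2^{jd}m/32$.

Give every vector of $\mathcal N_0$ the threshold $0$. For $j\ge1$, subtract from each vector of $\mathcal N_j$ an $\ell_1$-nearest vector of $\mathcal N_{j-1}$, and give the difference the threshold $4\sqrt{(d+1)j}$. By (7), its squared Euclidean norm is at most $4\delta_{j-1}m$. The partial colouring theorem applies, because

$$\sum_{j\ge0}\frac m{32}\,2^{jd}e^{-(d+1)j}\le\frac m{16}.$$

Every $g(\xi)$ is the sum of a vector of $\mathcal N_0$, one difference from each later level, and a remainder of $\ell_1$-norm at most one. For any starting point $\chi^0$, we thus obtain a partial colouring with

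$$\sup_\xi|\langle\chi-\chi^0,g(\xi)\rangle|\lesssim1+\sum_{j\ge1}\sqrt{j\,\delta_{j-1}m}\lesssim m^{1-\alpha}.$$

Start from $\chi^0=0$ and repeat on the coordinates that are not yet $\pm1$. When fewer than $32K_3$ remain, round them arbitrarily. Since $1-\alpha>0$, the errors are bounded by a geometric series. This gives signs $\chi\in\{-1,1\}^m$ with

$$\sup_\xi\Big|\sum_i\chi_ig_i(\xi)\Big|\lesssim m^{1-\alpha}.\tag{14}$$

**Halving.** For large $t$, choose a multiset of $s2^t$ points of $P_l$ whose empirical distribution is within $1/s$ of $\mu_l$ in $\ell_1$. This incurs error at most $2/s$.

Suppose that we have at most $s2^i$ points, each of weight $1/(s2^i)$. Colour them as in (14), keep the smaller colour class and double its weights. At most $s2^{i-1}$ points remain, and the weighted sum changes by $O((s2^i)^{-\alpha})$, uniformly in $\xi$. Doing this for $i=t,\dots,1$ leaves at most $s$ points of weight $1/s$. The total error is $O(s^{-\alpha})$. □
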